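\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\Renyi}{\mathbb{D}_\alpha}
\newcommand{\gaussian}{\mathcal{N}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Photonic Differential Privacy by Comparison of Densities:\\ a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ohana et al.\ (NeurIPS 2021) bound the R\'enyi Differential Privacy of Direct Feedback Alignment with noisy optical projections. Their calculation assumes that the noise variances on one dataset are all at most those on its neighbor. We replace this calculation by one pointwise inequality between two densities, and obtain their sharpest constants at every R\'enyi order. A second short argument removes the assumption on the variances, for an asymptotically optimal range of orders. The theorem cannot be proved exactly as printed, because it is false: the divergence can be infinite at large orders, and a weight update whose columns share their noise can fail every privacy guarantee. With independent noise for each column, we prove the announced guarantee for the whole network in our range of orders.
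\end{abstract}

\section{Introduction}

A model trained on sensitive records can disclose them. \emph{Differential Privacy} (DP) \cite{dwork} limits this disclosure, usually by adding noise of fixed variance to each update. Ohana et al.\ \cite{ohana} proposed to take the noise from the hardware instead. They train with Direct Feedback Alignment (DFA) \cite{nokland}, whose random projections can be computed on a noisy Optical Processing Unit (OPU).

This noise is multiplied by the activations before it reaches the weights. Changing one record therefore changes the covariance of the update as well as its mean. The main theoretical result of \cite{ohana}, Proposition~3 there, bounds the R\'enyi divergence between the two resulting Gaussians for one column of weights. It then adds up this bound over epochs, columns and layers.

We give a simpler proof of the bound and correct its scope. The printed proposition is false in two respects, so we do not prove it verbatim. We prove the inequality in every case that the original calculation covers, with no loss in the constants. We then obtain the privacy guarantees under two extra conditions, and show by counterexample that neither can be dropped.

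\subsection{Related work}

Private DFA was introduced by Lee and Kifer \cite{lee}, with noise of fixed variance. We know of no proof of the photonic bound other than that of \cite{ohana}, and of no earlier correction.

Our tools are classical. The comparison of densities below is an endpoint case of Mironov's weak triangle inequality \cite[Proposition~11]{mironov}. Intermediate distributions that separate a change of mean from a change of scale appear in \cite{bunsteinke,ndis}. The one-dimensional Gaussian integral that we rederive can be found in \cite{vanerven}. It is known that Gaussian noise of data-dependent variance gives guarantees only at bounded orders: see Bun et al.\ \cite{tcdp} and, closest to our setting, Hendrikx et al.\ \cite{hendrikx}, who treat isotropic noise in any dimension.

Our counterexample for shared noise uses the low rank of weight updates, as gradient inversion attacks do \cite{spear}. Feng et al.\ \cite{feng} point out the danger of singular noise covariances in forward learning. Hu et al.\ \cite{hu} show, for Wishart projections, that a mechanism can be private for vectors and not for matrices.

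\subsection{Motivations and contributions}

Take a layer of $n$ neurons, minibatches of size $m$, noise level $\sigma$ and feedback signals of norm at most $\tau_B$. With the clipping constants of Section~\ref{sec:clip}, set
\[
\rho=\Big(\frac{\gamma^{\max}\tau_h^{\max}}{\gamma^{\min}\tau_h^{\min}}\Big)^2,\qquad t=\frac{\rho-1}{m}.
\]
The bound has three forms in \cite{ohana}. The smallest, at the end of Appendix~A.1 there, is
\begin{equation}\label{eq:eps}
\varepsilon_\star=\underbrace{\frac{2\alpha\rho\,\tau_B^2}{m\sigma^2}}_{\text{change of mean}}
+\underbrace{\frac{n\alpha}{2(\alpha-1)}\log(1+t)}_{\text{change of variance}}.
\end{equation}
The statement in that appendix, $\varepsilon_{\rm app}$, has $\log\frac1{1-t}$ in place of $\log(1+t)$. The statement in the main text, $\varepsilon_{\rm main}$, also multiplies the first term by $n$. These two require $t<1$, and then $\varepsilon_\star\le\varepsilon_{\rm app}\le\varepsilon_{\rm main}$. We work with $\varepsilon_\star$.

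\textbf{A short proof.} A narrow Gaussian density lies below a constant multiple of a wider one with the same mean. That constant gives the second term of \eqref{eq:eps}, and the ordinary Gaussian mechanism gives the first. This is the whole proof when the variances are ordered, as \cite{ohana} assumes.

\textbf{All neighboring datasets.} Privacy concerns every pair of neighbors, ordered or not. We prove \eqref{eq:eps} for all pairs when $\alpha\le1+m/(2\rho)$.

\textbf{Limits of the statement.} The constant $1/2$ in this range cannot be increased, and the sum over columns is invalid when they share their noise.

\section{Background}

\subsection{Learning with Direct Feedback Alignment (DFA)}

A network with $L$ layers computes $\bs z^\ell=\mathbf W^\ell\bs h^{\ell-1}$ and $\bs h^\ell=\phi_\ell(\bs z^\ell)$, where $\mathbf W^\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ and $\bs h^0$ is the input. Let $\bs e$ be the gradient of the loss with respect to $\bs z^L$. DFA sends $\bs e$ to layer $\ell$ through a fixed random matrix $\mathbf B^{\ell+1}$, and moves $\mathbf W^\ell$ against $[(\mathbf B^{\ell+1}\bs e)\odot\phi_\ell'(\bs z^\ell)](\bs h^{\ell-1})^\top$. Here $\odot$ is the entrywise product.

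\subsection{Optical Processing Units}

In the model of \cite{ohana}, the OPU returns each projection with additive Gaussian noise. Dropping the layer index, the sign and the step size, a minibatch produces the update
\begin{equation}\label{eq:update}
\mathbf U=\frac1m\sum_{i=1}^m\big[(\mathbf B\bs e_i+\sigma\bs g_i)\odot\phi'(\bs z_i)\big]\bs h_i^\top,
\end{equation}
where $\bs h_i$ is the input of the layer, $\sigma>0$, and the $\bs g_i\sim\gaussian(0,\mathbf I_n)$ are independent.

\subsection{Differential Privacy (DP)}

Datasets are \emph{neighbors}, written $D\sim D'$, if one is obtained from the other by replacing one record.

\begin{definition}[DP and R\'enyi DP, see \cite{mironov}]
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in O]\le e^\varepsilon\,\mathbb P[\mathcal A(D')\in O]+\delta$ for all $D\sim D'$ and all events $O$. For $\alpha>1$, it is $(\alpha,\varepsilon)$-RDP if $\Renyi(\mathcal A(D)\|\mathcal A(D'))\le\varepsilon$ for all $D\sim D'$, where
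\[
\Renyi(P\|Q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}
\]
for distributions $P,Q$ with densities $p,q$.
\end{definition}

Post-processing cannot increase $\Renyi$, so invertible maps preserve it. The next two results are needed only to pass from one update to a full training run.

\begin{theorem}[Composition {\cite[Proposition~1 and its proof]{mironov}}]\label{thm:comp}
Let $P,Q$ be two laws of a finite sequence $(Z_k)$. If, for each $k$ and every value of $(Z_1,\dots,Z_{k-1})$, the conditional laws of $Z_k$ have divergence at most $\varepsilon_k$, then $\Renyi(P\|Q)\le\sum_k\varepsilon_k$.
\end{theorem}

\begin{theorem}[From RDP to DP {\cite[Proposition~3]{mironov}}]\label{thm:conv}
For each $0<\delta<1$, $(\alpha,\varepsilon)$-RDP implies $\big(\varepsilon+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP.
\end{theorem}

\begin{remark}[The Gaussian mechanism \cite{mironov}]
If two Gaussian densities $\tilde p,q$ have the same covariance $\diag(\bs w)$ and their means differ by $\bs d$, completing the square gives
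\begin{equation}\label{eq:gm}
\int\tilde p^{\,\alpha}q^{1-\alpha}=\exp\Big(\frac{\alpha(\alpha-1)}2\sum_j\frac{d_j^2}{w_j}\Big).
\end{equation}
\end{remark}

\section{Photonic Differential Privacy}

This section fixes the hypotheses, normalizes one column of the update, and proves the bound.

\subsection{Clipping parameters}\label{sec:clip}

In \cite{ohana}, the signal $\mathbf B\bs e_i$ in \eqref{eq:update} is first scaled down to norm at most $\tau_B$. Each entry of $\bs h_i$ is shifted by $\tau_h^{\min}/\sqrt n$ and clipped at $\tau_h^{\max}/\sqrt n$. The analysis there rests on the following bounds on the resulting quantities, with positive constants. We assume the same:
\begin{equation}\label{eq:clip}
\|\mathbf B\bs e_i\|_2\le\tau_B,\qquad
\gamma^{\min}\le|\phi'(z_{ij})|\le\gamma^{\max},\qquad
\frac{\tau_h^{\min}}{\sqrt n}\le|h_{ik}|\le\frac{\tau_h^{\max}}{\sqrt n}.
\end{equation}
The lower bounds are not automatic. The derivatives of ReLU and $\tanh$ are not bounded away from zero, and the shift need not move a negative activation away from zero.

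\subsection{One column is a Gaussian mechanism}

Fix a column $k$ of $\mathbf U$ and multiply it by $m\sqrt n/(\sigma\gamma^{\min}\tau_h^{\min})$, which changes no divergence. It becomes
\[
\sum_{i=1}^m(\bs b_i+\bs g_i)\odot\bs c_i,\qquad
\bs b_i=\frac{\mathbf B\bs e_i}{\sigma},\quad
c_{ij}=\frac{\sqrt n\,\phi'(z_{ij})h_{ik}}{\gamma^{\min}\tau_h^{\min}}.
\]
By \eqref{eq:clip}, $\|\bs b_i\|_2\le r:=\tau_B/\sigma$ and $1\le c_{ij}^2\le\rho$. The coordinates are independent Gaussians with variances $\sum_ic_{ij}^2$.

For given weights, let $P=\gaussian(\bs\mu,\diag\bs v)$ and $Q=\gaussian(\bs\mu-\bs d,\diag\bs w)$ be the laws of this vector on neighboring minibatches. Only one summand changes, say from $(\bs b,\bs c)$ to $(\bs b',\bs c')$. Hence
\begin{equation}\label{eq:facts}
v_j,w_j\ge m,\qquad |v_j-w_j|=|c_j^2-c_j'^2|\le mt,\qquad d_j=b_jc_j-b_j'c_j'.
\end{equation}
In particular, both $v_j/w_j$ and $w_j/v_j$ are at most $1+t$, and $\|\bs d\|_2\le2r\sqrt\rho$.

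\subsection{Theoretical analysis}

The proof in \cite{ohana} chooses the datasets so that $c_j'^2\ge c_j^2$ for every $j$. This is case (i) below. The choice loses generality, since $\Renyi$ is not symmetric and the sign of $c_j'^2-c_j^2$ may depend on $j$. Case (ii) covers the omitted pairs.

\begin{proposition}[Photonic Differential Privacy parameters]\label{prop:main}
Assume \eqref{eq:clip} and let $\alpha>1$. Then $\Renyi(P\|Q)\le\varepsilon_\star$ in each of the following cases:
\begin{itemize}
\item[(i)] $v_j\le w_j$ for all $j$, and $\alpha$ is arbitrary;
\item[(ii)] $\alpha\le1+m/(2\rho)$, and the neighbors are arbitrary.
\end{itemize}
\end{proposition}

Put $\beta=\alpha-1$. The claim is that
\begin{equation}\label{eq:goal}
\int p^\alpha q^{-\beta}\le(1+t)^{n\alpha/2}\exp\Big(\frac{\alpha\beta}2\cdot\frac{4\rho r^2}m\Big).
\end{equation}

\begin{proof}[Proof of (i)]
Let $\tilde p$ be the density of $\gaussian(\bs\mu,\diag\bs w)$. Since $v_j\le w_j$, the exponential factor of $p$ is everywhere at most that of $\tilde p$. Comparing the normalizing constants,
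\[
p\le\tilde p\,\prod_{j=1}^n\sqrt{w_j/v_j}\le(1+t)^{n/2}\,\tilde p .
\]
Insert this in the left side of \eqref{eq:goal} and apply \eqref{eq:gm}, where $\sum_jd_j^2/w_j\le4\rho r^2/m$.
\end{proof}

\begin{proof}[Proof of (ii)]
Set $s_j=w_j-\beta(v_j-w_j)$. We have $c_j^2+c_j'^2+|c_j^2-c_j'^2|\le2\rho$, so \eqref{eq:facts} and $\beta\le m/(2\rho)$ give
\[
s_j\ge m-\frac m{2\rho}|c_j^2-c_j'^2|\ge\frac m{2\rho}(c_j^2+c_j'^2)>0 .
\]
By Cauchy--Schwarz, $d_j^2\le(b_j^2+b_j'^2)(c_j^2+c_j'^2)$. Therefore $\sum_jd_j^2/s_j\le4\rho r^2/m$.

Center each coordinate $\xi$ at its mean under $P$ and complete the square, omitting the index $j$:
\[
\frac{\alpha\xi^2}{v}-\frac{\beta(\xi+d)^2}{w}=\frac{s}{vw}\Big(\xi-\frac{\beta vd}{s}\Big)^2-\frac{\alpha\beta d^2}{s}.
\]
Integrating gives, whenever all $s_j$ are positive,
\begin{equation}\label{eq:integral}
\int p^\alpha q^{-\beta}=\Big(\prod_jK_j\Big)^{1/2}\exp\Big(\frac{\alpha\beta}2\sum_j\frac{d_j^2}{s_j}\Big),
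\qquad K_j=\Big(\frac{w_j}{v_j}\Big)^{\beta}\frac{w_j}{s_j}.
\end{equation}
It remains to check that $K_j\le(1+t)^\alpha$. If $v_j\le w_j$, this holds because $s_j\ge w_j$. Otherwise $v_j=(1+u)w_j$ with $0<u\le t$. Then $\beta u\le\beta t\le\frac12$, and Bernoulli's inequality gives
\[
\frac{w_j}{s_j}=\frac1{1-\beta u}\le1+2\beta u\le(1+u)^{2\beta+1}.
\]
Hence $K_j\le(1+u)^{\beta+1}\le(1+t)^\alpha$.
\end{proof}

\begin{remark}
The proof of (i) replaces all of Appendix~A.1 of \cite{ohana}. That argument starts from the determinant formula for Gaussians with different covariances. It rewrites the formula in terms of the changed record, then uses one chain of estimates for $\varepsilon_{\rm app}$ and another for $\varepsilon_\star$. The proof of (i) needs neither the formula nor the chains. Case (ii) has no counterpart there.
\end{remark}

We now turn to training. Write $\rho_\ell$ and $\varepsilon_\ell$ for the values of $\rho$ and $\varepsilon_\star$ at layer $\ell$.

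\begin{corollary}[Privacy of training]\label{cor}
Assume \eqref{eq:clip} and $1<\alpha\le1+m/(2\rho_\ell)$ at every layer. Let the initial weights, feedback matrices and minibatch indices be independent of the data, with each record in at most $T$ minibatches. Train any set of columns, keeping the others frozen, and draw fresh independent noise for each column at each iteration. The sequence of updates is then $(\alpha,E)$-RDP and $\big(E+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP for all $0<\delta<1$, where
\[
E=T\sum_{\text{trained columns }(\ell,k)}\varepsilon_\ell .
\]
\end{corollary}

Thus $E=T\varepsilon_\ell$ for one column, $Tn_{\ell-1}\varepsilon_\ell$ for one layer, and $LTn_{\ell-1}\varepsilon_\ell$ for $L$ layers with the same parameters. These are the three guarantees announced in \cite{ohana}.

\begin{proof}
Fix $D\sim D'$ and condition on the data-independent choices. Reveal the updates in chronological order, one column at a time. The past determines the weights at the start of the current iteration, and the next noise is independent of the past. The two conditional laws of the next column are therefore equal if the minibatch misses the changed record. Otherwise Proposition~\ref{prop:main}(ii) applies to them. Theorem~\ref{thm:comp} bounds the integral defining $\Renyi$ by $e^{\beta E}$. The conditioned choices have the same law under $D$ and $D'$, so averaging over them preserves this bound, even if they are released. Theorem~\ref{thm:conv} gives the DP statement.
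\end{proof}

\begin{remark}[Larger orders]\label{rem:larger}
For $n\ge2$, the weaker bound $\varepsilon_{\rm main}$ holds for all neighbors in the wider range $(\alpha-1)t\le\frac12$. Indeed, the estimate of $K_j$ used only this condition. It also gives $s_j\ge m(1-\beta t)\ge m/2$, so the first term of \eqref{eq:eps} is at most doubled. Appendix~\ref{app} gives a finite bound whenever $(\alpha-1)t<1$. We show next that none exists beyond that point.
\end{remark}

\section{Counterexamples}

This section shows that both conditions added in Corollary~\ref{cor}, on the order and on the noise, are needed.

\paragraph{Setting.} Take a linear network with $n\ge2$ inputs, $n$ hidden neurons and a scalar output. Use the squared loss, zero initial weights and a fixed feedback vector $\mathbf B\ne0$. The dataset is a single minibatch, and we observe the first update of the first layer. Fix $\rho>1$ and set $\gamma^{\min}=\gamma^{\max}=1$, $\tau_h^{\min}=\sqrt n$ and $\tau_h^{\max}=\sqrt{\rho n}$.

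For $1\le a\le\sqrt\rho$, let $D_a$ have first input $(a-1,0,\dots,0)$ and all other inputs zero. Labels are zero unless stated otherwise. After shifting and clipping, $\bs h_1=(a,1,\dots,1)$ and $\bs h_i=(1,\dots,1)$ for $i>1$. So \eqref{eq:clip} holds, and each coordinate of the normalized first column has variance $m-1+a^2$.

\begin{proposition}[Limits of the guarantee]\label{prop:counter}
In this setting:
\begin{itemize}
\item[(a)] If $(\alpha-1)t\ge1$, the first column is not $(\alpha,\varepsilon)$-RDP for any finite $\varepsilon$.
\item[(b)] Fix $\theta>\frac12$ and $n,\rho,\sigma,\tau_B$. For all large $m$, some pair of neighbors has $\Renyi(P\|Q)>\varepsilon_{\rm app}\ge\varepsilon_\star$ at $\alpha=1+\theta m/\rho$.
\item[(c)] If the columns share their noise, as in \eqref{eq:update} and in Algorithm~1 of \cite{ohana}, then $\mathbf U$ is not $(\varepsilon,\delta)$-DP for any finite $\varepsilon$ and any $\delta<1$.
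\end{itemize}
\end{proposition}

\begin{proof}
(a) Take $D=D_{\sqrt\rho}$ and $D'=D_1$. Then $\bs d=0$ and $s_j=m(1-\beta t)\le0$. The function $p^\alpha q^{-\beta}$ is a positive multiple of $\exp\big(-\sum_js_j\xi_j^2/(2v_jw_j)\big)$, whose integral is infinite.

(b) The function $F(\lambda)=(1+\lambda)^2/\big(4-4\theta(1-\lambda^2)\big)$ has $F(1)=1$ and $F'(1)=1-2\theta<0$. Choose $\lambda\in(\rho^{-1/2},1)$ so close to $1$ that the denominator is positive and $F(\lambda)>1$. Take $D=D_{\sqrt\rho}$ and $D'=D_{\lambda\sqrt\rho}$, and give their first records opposite labels, large enough that $\bs b'=-\bs b$ has norm $r$. Then
\[
\|\bs d\|_2^2=\rho r^2(1+\lambda)^2,\qquad s_j/m\longrightarrow1-\theta(1-\lambda^2)>0\quad(m\to\infty).
\]
Since $w_j=(\beta v_j+s_j)/\alpha$, the weighted AM--GM inequality gives $K_j\ge1$. By \eqref{eq:integral}, $\liminf\Renyi(P\|Q)\ge2\theta r^2F(\lambda)$, whereas $\varepsilon_{\rm app}\to2\theta r^2$.

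(c) On $D_a$, the first two normalized columns differ by $(a-1)\bs g_1$. The event that they are equal has probability $1$ on $D_1$ and probability $0$ on $D_{\sqrt\rho}$. This forces $\delta\ge1$.
\end{proof}

\paragraph{Results.} For $m=256$ and $\rho=2$, one column satisfies $\varepsilon_\star$ up to $\alpha=65$ and $\varepsilon_{\rm main}$ up to $\alpha=129$. Its worst-case divergence is infinite from $\alpha=257$ on, although all three printed bounds remain finite. By (c) and Theorem~\ref{thm:conv}, the printed guarantees for a layer and for the network fail at every order and every noise level, already for $T=1$.

\section{Conclusion and Outlooks}

The inequality computed in \cite{ohana} follows from the ordinary Gaussian mechanism and one comparison of densities. It is a privacy guarantee for one column when $\alpha\le1+m/(2\rho)$, and it extends to a network when the columns receive independent noise.

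That independence has a cost: it asks for one noisy projection per record and per column, where the original algorithm uses one per record and per layer. Corollary~\ref{cor} does not cover the original algorithm. Any guarantee for its updates would need a hypothesis on the activations that goes beyond \eqref{eq:clip}.

\appendix
\section{Differential Privacy parameters at the remaining orders}\label{app}

This appendix completes Remark~\ref{rem:larger} and is not needed for Proposition~\ref{prop:main}. Suppose only that $\beta t<1$. By \eqref{eq:facts}, $s_j\ge m(1-\beta t)>0$, so \eqref{eq:integral} applies. Using $\log x\le x-1$ twice,
\[
\log K_j\le\beta\,\frac{w_j-v_j}{v_j}+\frac{w_j-s_j}{s_j}
=\frac{\alpha\beta(w_j-v_j)^2}{v_js_j}\le\frac{\alpha\beta t^2}{1-\beta t}.
\]
Together with $\|\bs d\|_2^2\le4\rho r^2$, this gives, for all neighbors,
\[
\Renyi(P\|Q)\le\frac{\alpha}{1-(\alpha-1)t}\Big(\frac{2\rho\,\tau_B^2}{m\sigma^2}+\frac{nt^2}2\Big).
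\]
This bound has the same shape as \cite[Theorem~1]{hendrikx}. With Proposition~\ref{prop:counter}(a), it shows that \eqref{eq:clip} guarantees a finite RDP parameter for one column exactly when $(\alpha-1)(\rho-1)<m$. The proof of Corollary~\ref{cor} applies unchanged in this whole range, with the bound above in place of $\varepsilon_\star$.

\end{document}
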